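# DS♯: Computing the Best Quadratic Relaxation for Matching Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic energies over $n\times n$ permutation matrices are often relaxed by choosing a convex quadratic that agrees with the energy on permutations, and minimizing it over the doubly stochastic matrices. DS++ and DS\* are relaxations of this kind. The best one is described by a semidefinite program (SDP) with $\Theta(n^4)$ variables.

We show how to approximate this best relaxation to any fixed relative accuracy without forming the lifted variable. Our algorithm uses $\tilde O(n)$ products with the energy matrix, $\tilde O(n^5)$ further operations and $\tilde O(n^3)$ memory. The number of products is optimal up to logarithms.

We also determine how much is lost against the SDP of Kezurer et al. In units of the range certified by that SDP, our relaxation loses $O(\sqrt n)$ on every energy, and no relaxation of this kind has a better worst-case order. DS\* can lose $\Omega(n)$ even with its best parameters, and DS++ can lose $\Omega(n^2)$.

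## 1 Introduction

Many correspondence problems ask for a permutation that minimizes a quadratic energy. Since this is NP-hard, one solves a convex relaxation and has to trade accuracy against cost.

Dym, Maron and Lipman [9] ordered several relaxations by accuracy. Their theorem states that the quadratic program DS++ is at least as tight as DS+, which is at least as tight as the spectral and doubly stochastic relaxations. It also states that the expensive SDP of Kezurer et al. [14] is at least as tight as all four. The theorem does not measure the differences. Its authors proposed looking for the best quadratic programming relaxation in $O(n^2)$ variables, and we take up this problem.

**Question:** Can the best convex quadratic relaxation be computed without lifting, and how close does it come to the SDP?

Following [3], call a relaxation *faithful* if its objective equals the energy on permutations. We answer both parts of the question for faithful relaxations, and call the resulting method DS♯. The table gives the worst-case loss against the SDP, divided by the length of the interval between the SDP's lower and upper bounds.

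| Relaxation | Worst-case loss |
|---|---|
| DS++ [9] | $\Omega(n^2)$ |
| DS\* [3], with any parameters | $\Omega(n)$ |
| Any faithful convex quadratic relaxation | $\Omega(\sqrt n)$ |
| DS♯ | $O(\sqrt n)$ |

We make three contributions.

1. We give an algorithm that, on every instance, matches all faithful convex quadratic relaxations up to a prescribed relative error.
2. We prove a sharp converse to the comparison with the SDP in [9]. It shows that DS♯ improves on DS++ and DS\* by polynomial factors in the worst case.
3. We show that the algorithm uses a nearly optimal number of products with the energy matrix.

## 2 Previous work

**Lifting-free relaxations.** DS+ and DS++ [9] add a multiple of $\|X\|_F^2-n$ to the energy. Bernard, Theobalt and Moeller [3] enlarge this to the DS\* family
$$E(X)+\langle D_1,X^TX-I\rangle+\langle D_2,XX^T-I\rangle+\sum_{ij}d_{ij}(X_{ij}^2-X_{ij}).\tag{1}$$
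They prove that suitable parameters are at least as good as DS++. Their scalable implementation tunes $2n$ parameters and has no approximation guarantee. The bound of Anstreicher and Brixius [1] also has the form (1).

**Convex reformulation.** It is well known that optimal convex reformulations can be read from SDP duals [4, 10, 12]. For the class of all faithful quadratics, the relevant SDP is the gangster relaxation of Zhao, Karisch, Rendl and Wolkowicz [20]. Lemma 1 records this correspondence, which we do not claim as new.

**Solving lifted relaxations.** Splitting methods [15] store $\Theta(n^4)$ numbers and, with classical linear algebra, spend $\Theta(n^6)$ operations per iteration. See [11] for a recent solver built on lifted bounds. Sketching methods [19] save memory, but their guarantees depend on the scaling of the data and the constraints. We know of no earlier relative-error guarantee at the cost obtained here.

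**Multiplicative weights.** We use matrix multiplicative weights with Gaussian sketching, as in Arora and Kale [2]. Steurer [18] applied this method to constraint satisfaction, with an overhead polynomial in the alphabet size. Here the alphabet size is $n$, so this overhead is the main issue. Our use of coarse solutions to precondition finer ones resembles the homotopy of Jambulapati et al. [7], and our growing preconditioner resembles AdaGrad [8]. The kernel in the proof of Lemma 5 is a variant of the normalization of Chlamtac, Makarychev and Makarychev [5].

## 3 Approach

**Problem statement.** Let $n\ge3$. Write $\mathcal P$ for the permutation matrices and $\mathcal D$ for the doubly stochastic matrices, and identify matrices with vectors in $\mathbb R^{n^2}$. We seek lower bounds on
$$\min_{x\in\mathcal P}E(x),\qquad E(x)=x^TWx+c^Tx+c_0,$$
where $W$ is symmetric.

A *faithful relaxation* is a quadratic $q$ that equals $E$ on $\mathcal P$ and is convex on the affine hull of $\mathcal D$. Its *bound* is $\min_{\mathcal D}q$. Let $\beta(E)$ be the supremum of these bounds. Let $\operatorname{sdp}(E)$ be the lower bound of [14], with the constraints listed in [9, Appendix A]. The corresponding *widths* are
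$$w(E)=-\beta(-E)-\beta(E),\qquad w_{\rm sdp}(E)=-\operatorname{sdp}(-E)-\operatorname{sdp}(E).$$
Each is the length of an interval certified to contain $E(\mathcal P)$.

**Notation.** A *cell* is an index $a\in[n]^2$, and a *line* $\ell$ is a row or a column of cells. We write $y_\ell\in\mathbb R^n$ for the restriction of $y$ to $\ell$.

Let $\mathcal L$ be the space of matrices $y$ whose $2n$ line sums have a common value $s(y)$. A *form* is a quadratic form on $\mathcal L$, identified with a symmetric operator on $\mathcal L$. Inequalities $\succeq$ between forms are taken on $\mathcal L$. Every quadratic on the affine hull $\{s=1\}$ extends uniquely to a form, for which we keep the same letter. We set $\sigma(y)=s(y)^2$ and $I(y)=\|y\|^2$.

An operator $Y$ on $\mathcal L$ is extended by zero to an $n^2\times n^2$ matrix. Its principal block on $\ell$ is $Y_\ell$, and $\operatorname{Off}Y_\ell$ is this block with its diagonal set to zero.

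Put $\Pi=I_n-\mathbf 1\mathbf 1^T/n$ and $P=\Pi\otimes\Pi$, and let $x_0$ be the matrix with all entries $1/n$. The average of $xx^T$ over $\mathcal P$ is
$$Y_0=x_0x_0^T+\frac{P}{n-1}\ \succeq\ \frac{I}{n-1}\quad\text{on }\mathcal L.\tag{2}$$
The letter $C$ denotes absolute constants.

### 3.1 Convex relaxation

Call a form *flat* if it is constant on $\mathcal P$, and call that constant its *value*. A flat form of value zero is *null*.

We use the description of the affine hull of the quadratic assignment polytope [16, 13]. It says that a quadratic vanishing on $\mathcal P$ is a linear combination of the following:

- products $x_ax_b$ of distinct cells in a common line;
- the polynomials $x_a^2-x_a$;
- polynomials vanishing on the affine hull of $\mathcal D$.

On $\mathcal L$ we have $s(y)y_a-y_a^2=\sum_{b\in\ell\setminus\{a\}}y_ay_b$ for either line $\ell\ni a$. Hence the null forms are exactly the sums $\sum_\ell y_\ell^T\Gamma_\ell y_\ell$ with $\Gamma_\ell$ symmetric and zero on the diagonal.

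A *certificate for $E$ at level $t$* is a form $E+\Gamma-t\sigma\succeq0$ with $\Gamma$ null. It gives the faithful relaxation $E+\Gamma$, whose bound is at least $t$.

**Lemma 1.** *There is a certificate at level $\beta(E)$, and*
$$\beta(E)=\min\{\langle E,Y\rangle:\ Y\succeq0\text{ on }\mathcal L,\ \langle\sigma,Y\rangle=1,\ \operatorname{Off}Y_\ell=0\text{ for all }\ell\}.\tag{3}$$
*Adding the entrywise constraint $Y\ge0$ gives $\operatorname{sdp}(E)$. Moreover, $E-\operatorname{sdp}(E)\sigma$ is the sum of a null form, a form $S\succeq0$, and the form of a symmetric entrywise nonnegative matrix $N$ supported on pairs of cells that share no line.*

All lemmas are proved in Appendix A.

### 3.2 Testing a level

The core procedure receives forms $0\preceq S\preceq M_0$, where $M_0$ is flat of value $1$. It also receives a level $\tau\in(0,1]$ and an accuracy $0<\delta\le1/50$. It searches for a certificate for $S$ at level $\tau$. Set
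$$T=\Big\lceil\frac{n\log(4n^2)}{\delta^2}\Big\rceil,\quad \omega=\frac{\delta}{200T},\quad b=4\log\frac{16n^2}{\omega\delta},\quad J=\Big\lceil\frac{8b}{\omega\delta}\Big\rceil,\quad M_1=M_0+\sigma+\frac In .$$

**Samples.** The procedure maintains a form $H$ and a flat form $M\succ0$, whose value we call $\mu$. Define
$$\hat H=M^{-1/2}HM^{-1/2},\qquad \Phi=\operatorname{tr}e^{-\hat H},\qquad Y=\Phi^{-1}M^{-1/2}e^{-\hat H}M^{-1/2}.$$
The matrix $Y$ is never formed. Instead, we draw standard Gaussians $g_1,\dots,g_k\in\mathcal L$ and put
$$y^{(r)}=M^{-1/2}e^{-\hat H/2}g_r,\qquad \hat\Phi=\frac1k\sum_rM(y^{(r)}),\qquad \hat Y=\frac1{k\hat\Phi}\sum_r y^{(r)}y^{(r)T}.$$
Thus $\hat Y\succeq0$ and $\langle M,\hat Y\rangle=1$. Section 5 shows that a small $k$ ensures
$$\Phi/2\le\hat\Phi\le2\Phi,\qquad |\langle A,\hat Y-Y\rangle|\le\frac{\delta}{10}\big(1+\langle A,Y\rangle\big)\tag{4}$$
for each form $A$ that occurs in one of the tests below.

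**Line weights.** The procedure also maintains two symmetric $n\times n$ matrices $X_\ell^\pm$ for each line. Let
$$Q_\ell^\pm=\exp X_\ell^\pm,\qquad p_a=\sum_{\ell\ni a}\sum_\pm Q_\ell^\pm(a,a).$$
Solve the linear assignment problem $\rho=\max_{\pi\in\mathcal P}\langle p,\pi\rangle$. This gives a maximizer $\pi$ and dual variables $\alpha_\ell\ge0$ with $p_a\le\sum_{\ell\ni a}\alpha_\ell$ and $\sum_\ell\alpha_\ell=\rho$. Define the forms
$$A^\pm=\frac1\rho\sum_\ell y_\ell^TQ_\ell^\pm y_\ell,\qquad B^\pm=\frac1\rho\sum_\ell\sum_{a\in\ell}Q_\ell^\pm(a,a)y_a^2,$$
$$D_Q=\sum_\pm(A^\pm-B^\pm)+\frac2\rho\sum_\ell\alpha_\ell\|y_\ell\|^2 .$$
Then $D_Q$ is flat of value $2$, and $D_Q\succeq A^++A^-+B^++B^-$.

**Tests.** A *test* is a pair $(A,B)$ of positive semidefinite forms, together with a flat form $D$ that dominates both. We use the following tests.

| $(A,B)$ | $D$ |
|---|---|
| $(S,\ \tau\sigma)$ | $M_1$ |
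| $(M,\ \mu\sigma)$ | $\mu M$ |
| $(\lVert y_\ell\rVert^2,\ \sigma)$ for each line | $\lVert y_\ell\rVert^2+\sigma$ |
| $(A^\pm,B^\pm)$ and $(B^\pm,A^\pm)$ | $D_Q$ |

In every test except the first, $A-B$ is null. A test is *violated* if
$$\langle A-B,\hat Y\rangle>\delta\big(1+\langle A+B,\hat Y\rangle\big).$$

> **Algorithm 1.** Start with $M=M_1$, $H=-bM_1$ and $X_\ell^\pm=0$. Perform $T$ rounds of the following steps.
>
> 1. Compute $\pi,A^\pm,B^\pm,D_Q$. Add $D_Q/(2T)$ to $M$.
> 2. Draw fresh $\hat\Phi,\hat Y$. If $\hat\Phi\le e^{b/4}$, return $H+\frac b2M$.
> 3. If some test is violated, choose one. Add $\omega(A-B)$ to $H$, add $D/(25J)$ to $M$, and go to step 2.
> 4. Add $\pm\delta\operatorname{Off}\hat Y_\ell-100\delta^2\operatorname{Diag}(\pi_\ell)$ to each $X_\ell^\pm$.
>
> If all rounds finish, report failure.

**Lemma 2.** *Suppose that (4) holds at every sampling step. Then Algorithm 1 executes step 2 at most $J+T+1$ times. If it returns a form, a positive multiple of that form is a certificate for $S$ at a level at least $\tau$. If it reports failure, then $\beta(S)\le\tau+C\delta$. Throughout the run,*
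$$I/n\preceq M\preceq5nI,\qquad\|\hat H\|\le Cb/\delta.\tag{5}$$

### 3.3 Refinement

Assume that $E$ is not constant on $\mathcal P$, so that $w=w(E)>0$. Fix $0<\varepsilon\le1$. The DS♯ algorithm maintains certificates for both $E$ and $-E$:
$$S_\pm=\pm E+\Gamma_\pm-t_\pm\sigma .$$
It starts from $S_\pm=\pm E+\Lambda I$, where $\|E\|\le\Lambda\le2\|E\|$ and $\|E\|$ is the operator norm of the form. Since $I-n\sigma$ is null, the initial levels are $t_\pm=-n\Lambda$.

The energy cancels in $S_++S_-$, so this sum is flat, with value $R=-t_+-t_-\ge w$. We may therefore run Algorithm 1 with
$$M_0=(S_++S_-)/R,\qquad S=S_\pm/R.$$
Here $\beta(S)=(\beta(\pm E)-t_\pm)/R\in[0,1]$.

In one *stage* we do so for both signs and all $\tau\in\{\delta,2\delta,\dots,1\}$, and keep the best certificates, including the old ones. Take $1/\delta$ to be a sufficiently large integer of order $1/\varepsilon$. By Lemma 2 the new levels satisfy
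$$t'_\pm\ge\beta(\pm E)-\varepsilon R/4,\qquad\text{and hence}\qquad R'\le w+R/2 .\tag{6}$$
We stop after the first stage with $R'\ge3R/4$, and output $q=E+\Gamma_+$ from the new certificate.

## 4 Comparison with other relaxations

Put $\kappa=2+n\|E\|/w(E)$. The notation $\tilde O$ hides a polynomial in $1/\varepsilon$, $\log n$ and $\log\kappa$. For a nonconstant energy with integer coefficients, $w(E)\ge1$, so $\log\kappa$ is at most of the order of $\log n$ plus the bit length of a coefficient. We count real arithmetic operations, and charge $O(n^3)$ for a symmetric $n\times n$ eigendecomposition.

**Theorem 1.** *Let $n\ge3$, let $E$ be nonconstant on $\mathcal P$, and let $0<\varepsilon\le1$.*

1. *With probability at least $1-1/n$, DS♯ returns a faithful relaxation $q$ with*
$$\min_{\mathcal D}q\ \ge\ \beta(E)-\varepsilon\,w(E),$$
*using $\tilde O(n)$ products with $W$, $\tilde O(n^5)$ further operations and $\tilde O(n^3)$ working memory.*
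2. *This relaxation satisfies*
$$0\ \le\ \operatorname{sdp}(E)-\min_{\mathcal D}q\ \le\ C\sqrt n\;w_{\rm sdp}(E).$$
3. *If $4\mid n$, there is an energy with $\min_{\mathcal P}E=\beta(E)=-1$ and $w=w_{\rm sdp}=2$ on which every convex member of the DS\* family has bound at most $-n/4$, and DS++ has bound at most $-n(n-1)/8$. On this energy DS♯ has bound at least $-1-2\varepsilon$.*
4. *The first two statements are sharp in the following senses. There are energies with $\operatorname{sdp}(E)-\beta(E)=\Omega(\sqrt n)\,w_{\rm sdp}(E)>0$. Also, suppose that an algorithm accesses $W$ only through products, lists the coefficients of $q-E$, and achieves the accuracy of statement 1 with probability $1/2$. For large $n$ it needs at least $n-2$ products in the worst case, even for $\varepsilon=1$ and $\kappa\le n^8$.*

DS++ and DS\* are faithful, so their bounds never exceed $\beta(E)$. Keeping the better of DS♯ and either of them gives exact dominance and preserves statements 1 and 2, apart from the cost of running the other method.

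The main step is to show that small violations of the constraints in (3) have a small effect, with no loss depending on $n$. We measure forms by their behavior on pairs of parallel lines.

For distinct parallel lines $\ell,\ell'$ and $v\in\mathbb R^n$, let $z_{\ell\ell'}(v)\in\mathcal L$ equal $\Pi v$ on $\ell$, equal $-\Pi v$ on $\ell'$, and vanish elsewhere. For a form $F$, define symmetric $n\times n$ matrices $F^\ell$ by
$$v^TF^\ell v=\frac1{n-1}\sum_{\ell'\parallel\ell,\ \ell'\ne\ell}F\big(z_{\ell\ell'}(v)\big).$$
Note that $\sigma^\ell=0$.

For $\theta\in\mathbb R^{n\times n}$ let $|\theta|_{\mathcal P}=\max_{\pi\in\mathcal P}\sum_a|\theta_a|\pi_a$. For a family $Z=(Z_\ell)$ of symmetric matrices, define a spectral norm and an entrywise norm:
$$\|Z\|_s=\inf\{|\theta|_{\mathcal P}:\ \text{there are }U_\ell\succeq\pm Z_\ell\text{ with }U_\ell(a,a)\le\theta_a\text{ for all }a\in\ell\},$$
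$$\|Z\|_e=\inf\Big\{|\theta|_{\mathcal P}:\ |Z_\ell(a,a)|+\frac1n\sum_{b\in\ell}|Z_\ell(a,b)|\le\theta_a\text{ for all }a\in\ell\Big\}.$$
For a form $F$, we write $\|F\|_s$ and $\|F\|_e$ for the norms of $(F^\ell)$.

**Lemma 3.** *Let $\Gamma$ be null, let $Y$ be a symmetric operator on $\mathcal L$, and let $u\in\mathcal D$.*

*(a) If $\pm\operatorname{Off}Y_\ell\preceq\operatorname{Diag}(u_\ell)$ for all $\ell$, then $|\langle\Gamma,Y\rangle|\le C\|\Gamma\|_s$.*

*(b) If $|Y_{ab}|\le(u_a+u_b)/n$ for all distinct cells $a,b$ in a common line, then $|\langle\Gamma,Y\rangle|\le C\|\Gamma\|_e$.*

**Lemma 4.** *(a) If $S\succeq0$ and $S\le R$ on $\mathcal P$, then $\|S\|_s\le24R$ and $\|S\|_e\le72R$.*

*(b) Let $N$ be symmetric, entrywise nonnegative, and supported on pairs of cells that share no line. If $x^TNx\le R$ on $\mathcal P$, then $\|N\|_e\le10R$, and $u^TNv\le16R$ for all $u,v\in\mathcal D$.*

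These two lemmas give both the failure case of Lemma 2 and the following converse to the comparison in [9].

**Lemma 5.** *Every energy satisfies $0\le\operatorname{sdp}(E)-\beta(E)\le C\sqrt n\,w_{\rm sdp}(E)$.*

**Proof of Theorem 1.** When the refinement stops, (6) gives $3R/4\le w+R/2$. Hence $R\le4w$ and $t'_+\ge\beta(E)-\varepsilon w$. Every earlier stage multiplies $R$ by less than $3/4$, while $R\ge w$. So there are $O(\log\kappa)$ stages. The costs and the failure probability are bounded in Section 5. This proves statement 1.

Lemma 5, applied to $\pm E$, gives $w\le C\sqrt n\,w_{\rm sdp}$. Statement 2 follows from this, Lemma 5 and statement 1. Statements 3 and 4 are proved in Section 6. ∎

## 5 Implementation details

**Storage.** Every flat form in the algorithm is stored as $\sum_\ell y_\ell^TZ_\ell y_\ell$. This includes $\sigma$, which is the square of the first row sum. Such a form takes $O(n^3)$ memory and is applied in $O(n^3)$ operations.

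The forms $S_\pm$ and $H$ are each a multiple of $E$ plus a flat form. Applying $E$ takes one product with $W$ and $O(n^2)$ further operations, including the projection onto $\mathcal L$. The initial $\Lambda$ is found with $O(\log n)$ products by the randomized power method.

**Sampling.** For a fixed form $A\succeq0$, the variable $A(y^{(r)})$ is a positive semidefinite quadratic form in a Gaussian vector, with mean $\Phi\langle A,Y\rangle$. An average of $O(\delta^{-2}\log(2/\zeta))$ independent copies has relative error at most $\delta/50$, except with probability $\zeta$ [17].

We apply this to the $O(n)$ test forms, which include $M$. Taking ratios gives relative error at most $\delta/20$ in each $\langle A,\hat Y\rangle$. We allot failure probability $1/(4nm^2)$ to the $m$-th sampling step of the whole run, and $1/(2n)$ to the power method. Then $k=\tilde O(1)$, and the total failure probability is below $1/n$.

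**Matrix functions.** By (5), $\Phi\ge e^{-Cb/\delta}$, and all test forms have norm polynomial in $n/\delta$. So (4) still holds if the vectors $y^{(r)}$ are computed with error $\xi\|g_r\|$, for some $\xi$ with $\log(1/\xi)=\tilde O(1)$.

At this accuracy, the exponential of $-\hat H/2$ needs $\tilde O(1)$ Taylor terms. The function $x^{-1/2}$ on $[1/n,5n]$ needs a Chebyshev polynomial of degree $\tilde O(n)$. Indeed, it is analytic and bounded by $O(\sqrt n)$ in a Bernstein ellipse of parameter $1+\Omega(1/n)$ around that interval [6, Chapter 8].

**Total cost.** One sampling step, with all its tests, costs $\tilde O(1)$ products with $W$ and $\tilde O(n^4)$ operations. Steps 1 and 4 need $4n$ exponentials of size $n\times n$, one assignment problem and $4n$ block updates, which is also $\tilde O(n^4)$. Each call of Algorithm 1 has $\tilde O(n)$ steps, and there are $\tilde O(1)$ calls. This gives the costs in Theorem 1.

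## 6 Evaluation

We compare the relaxations on explicit energies
$$E_B(X)=\sum_{j,l}B_{jl}X_{1j}X_{2l}.$$
In both examples $B$ is symmetric, has zero diagonal and zero row sums, and has smallest entry $-1$ and largest entry $1$. For a feasible point of the SDP, the block of $Y$ between rows 1 and 2 is nonnegative with total sum $1$. Hence $\operatorname{sdp}(\pm E_B)=-1$ and $w_{\rm sdp}=2$. Put $v_1=e_1-e_3$ and $v_2=e_2-e_4$.

**Comparison with DS++.** Let $4\mid n$. Choose $f,g\in\{0,\pm1\}^n$ with zero sums and complementary supports of size $n/2$, and take $B=fg^T+gf^T$. Write $y_1,y_2$ for the first two rows of $y$. The form
$$\tfrac12(f^Ty_1\pm g^Ty_2)^2+\tfrac12(g^Ty_1\pm f^Ty_2)^2$$
equals $1\pm E_B$ on $\mathcal P$. So $\beta(\pm E_B)=-1$ and $w=2$.

The matrices $z_1=v_1f^T-v_2g^T$ and $z_2=v_1g^T-v_2f^T$ have zero line sums, squared norm $2n$ and energy $-n^2/4$. The eigenvalue $a$ used by DS++ is therefore at most $-n/8$. Its objective $E_B-a\|X\|_F^2+an$ takes the value $a(n-1)\le-n(n-1)/8$ at $x_0$.

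**Comparison with DS\*.** Keep the same energy. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $\operatorname{span}(v_1,v_2)$ and $\operatorname{span}(f,g)$. Let $X$ be a Gaussian matrix with mean $x_0$ and covariance
$$\frac1{2n}\sum_{r=1}^2\operatorname{vec}(z_r)\operatorname{vec}(z_r)^T+\frac{(\Pi-\Pi_1)\otimes(\Pi-\Pi_2)}{n-3},$$
where the first tensor factor acts on row indices. Then $X$ lies in the affine hull of $\mathcal D$.

The first summand contributes $\Pi_1$ to $\mathbb E\,XX^T$, contributes $\Pi_2$ to $\mathbb E\,X^TX$, and contributes $\Pi_1(i,i)/n$ to $\operatorname{Var}X_{ij}$. The second contributes $\Pi-\Pi_1$, $\Pi-\Pi_2$ and $(\Pi-\Pi_1)(i,i)/n$, respectively. Therefore
$$\mathbb E\,XX^T=\mathbb E\,X^TX=I_n,\qquad \mathbb E\,X_{ij}^2=\mathbb E\,X_{ij}=1/n .$$
All the added terms in (1) thus have mean zero. Since $(\Pi-\Pi_2)B=0$, we also have $\mathbb E\,E_B(X)=-n/4$. If $q$ has the form (1) and is convex on the affine hull, Jensen's inequality gives $q(x_0)\le-n/4$. This proves statement 3.

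**The limit of faithful relaxations.** Let $n\ge4$, let $h$ be the largest power of two with $4h\le n$, and let $U$ be the symmetric $h\times h$ Sylvester–Hadamard matrix. Put $A=v_1v_2^T+v_2v_1^T$, and let $A_0$ be its leading $4\times4$ block. Take $B=A_0\otimes U$, padded with zeros. Then
$$\|A\|=2,\qquad\|B\|=2\sqrt h,\qquad\|B\|_F^2=8h^2 .$$
Both $A$ and $B$ have zero diagonal and zero row sums. By (2), the matrix
$$Y=Y_0-\frac{A\otimes B}{4(n-1)\sqrt h}$$
is feasible in (3). Hence $\beta(E_B)\le-2h^{3/2}/(n-1)=-\Omega(\sqrt n)$.

**The number of products.** Let $E_B$ be the energy of the first example, and put $E=E_B+n^5\Gamma$. Here $\Gamma$ is a standard Gaussian in the space of null forms with the Frobenius inner product. Then $\beta(E)=-1$ and $w(E)=2$, and $\kappa\le n^8$ with probability $1-o(1)$.

A successful output $q$ is at least $-3$ on $\mathcal D$, and by convexity it is at most $1$ there. Within its affine hull, $\mathcal D$ contains the ball of radius $1/n$ about $x_0$. So the form $q$ has operator norm $O(n^2)$ and Frobenius norm $O(n^3)$.

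The null forms have dimension $n^2(n-2)$, as shown in the proof of Lemma 3. Each product reveals at most $n^2$ linear functionals of $\Gamma$. Fix the algorithm's random choices and condition on the answers to at most $n-3$ adaptive queries. Then $\Gamma$ is still a standard Gaussian along some unit direction, while the output $q-E$ is fixed. The component of $q$ in this direction is Gaussian with standard deviation $n^5$. The success probability is therefore $O(n^{-2})$. This completes statement 4.

## 7 Conclusions

The best faithful convex quadratic relaxation can be approximated with $\tilde O(n)$ products with the energy matrix, and its worst-case loss against the SDP of [14] is $\Theta(\sqrt n)$. The output is a quadratic program with the same variables and constraints as DS++.

The gain has a price. For dense $W$ the setup takes $\tilde O(n^5)$ operations, against $O(n^4)$ per eigenvalue iteration for DS++. The polynomial dependence on $1/\varepsilon$ has not been optimized, and we report no numerical experiments. Our lower bound on products does not cover algorithms that read the entries of $W$, so a near-linear-time algorithm in that model is not excluded.

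## A Proofs

We repeatedly use two facts. First, if $|r|$ has all line sums at most $1$, then $|\langle\theta,r\rangle|\le|\theta|_{\mathcal P}$, by Birkhoff's theorem. Second, replacing each entry of $|\theta|$ by its row average, or each by its column average, does not increase $|\theta|_{\mathcal P}$.

### Proof of Lemma 1

Let $q$ be a faithful relaxation with bound $t$. By the KKT conditions there is $\lambda\ge0$ with $q-t-\lambda^Tx\ge0$ on the affine hull of $\mathcal D$. Then $q-t+\sum_a\lambda_a(x_a^2-x_a)$ is also nonnegative there, and its form is a certificate at level $t$. So $\beta(E)$ is the supremum of the levels of certificates.

By the description of null forms, this supremum is the dual of (3). The point $Y_0$ is feasible and positive definite on $\mathcal L$. Hence strong duality holds and the dual is attained.

By [9, Lemma 2], a feasible point of the SDP of [14] has all columns of $Y$ in $\mathcal L$, with $x_a$ the common line sum of column $a$. Its constraints then make $Y$ a nonnegative feasible point of (3), with the same objective value.

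Conversely, let $Y\ge0$ be feasible in (3) and put $x=\operatorname{diag}Y$. Then $\sum_{b\in\ell}Y_{ab}=x_a$ for every cell $a$ and every line $\ell$. This gives $x=Yx_0\in\mathcal D$, $Y_{ab}\le\min(x_a,x_b)$, $\operatorname{tr}Y=n$ and $\sum Y_{ab}=n^2$. Since $x_0^TYx_0=1$, Cauchy–Schwarz gives $Y\succeq xx^T$. So all constraints of [14] hold.

In (3), nonnegativity need only be imposed on pairs of cells that share no line, and $Y_0$ is positive on these pairs. Strong duality gives the stated decomposition. ∎

### Proof of Lemma 3

*Decomposition.* The vector of row sums of $\operatorname{Off}(v\mathbf 1^T+\mathbf 1v^T)$ is $(n-2)v+(\mathbf 1^Tv)\mathbf 1$, which is an invertible function of $v$. So each block $\Gamma_\ell$ is a matrix of this type plus a symmetric matrix $B_\ell$ with zero diagonal and zero row sums. Thus, on $\mathcal L$,
$$\Gamma(y)=\sum_\ell y_\ell^TB_\ell y_\ell+\sum_ad_a\big(y_a^2-s(y)y_a\big)\tag{7}$$
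for some $d$. We claim that, in either norm,
$$\|(B_\ell)\|+|d|_{\mathcal P}\le C\|\Gamma\|.\tag{8}$$

*Recovering the coefficients.* Put $Z_\ell=B_\ell+\Pi\operatorname{Diag}(d_\ell)\Pi$. Evaluate (7) at $(e_i-e_k)v^T$ with $v\perp\mathbf 1$. The block of column $j$ contributes $-2v_j^2B_{\text{col }j}(i,k)$, which averages to zero over $k\ne i$. The same holds with rows and columns exchanged. So
$$\Gamma^\ell=Z_\ell+\frac1{n-1}\sum_{\ell'\parallel\ell,\ \ell'\neq\ell}Z_{\ell'},\qquad\text{whence}\qquad Z_\ell=\frac{(n-1)\Gamma^\ell-\frac12\sum_{\ell'\parallel\ell}\Gamma^{\ell'}}{n-2}.$$
The last sum includes $\ell$. Averaging a family over parallel lines at most doubles either norm, because $\theta$ can be replaced by the sum of its row-averaged and column-averaged versions. Hence $\|(Z_\ell)\|\le C\|\Gamma\|$.

Let $z_{ij}$ be the $j$-th diagonal entry of $Z_{\text{row }i}$. In either norm, $|z|_{\mathcal P}\le\|(Z_\ell)\|$. We have $z_{ij}=(1-2/n)d_{ij}+n^{-2}\sum_ld_{il}$, and so
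$$d_{ij}=\frac n{n-2}\Big(z_{ij}-\frac{\sum_lz_{il}}{n(n-1)}\Big).$$
Thus $|d|_{\mathcal P}\le6|z|_{\mathcal P}$.

The matrices $\pm\Pi\operatorname{Diag}(d_\ell)\Pi$ are dominated by $\Pi\operatorname{Diag}(|d_\ell|)\Pi$. Its diagonal entry at $a$ is at most $|d_a|$ plus the average of $|d|$ on $\ell$. So this family has $s$-norm at most $3|d|_{\mathcal P}$.

Finally, $\pm Z\preceq U$ implies $|Z(a,b)|\le\frac12(U(a,a)+U(b,b))$. Hence every family satisfies
$$\|\cdot\|_e\le3\|\cdot\|_s.\tag{9}$$
The triangle inequality now proves (8).

In particular, the representation (7) is unique. The null forms therefore have dimension $2n\cdot\frac{n(n-3)}2+n^2=n^2(n-2)$.

*Pairing with $Y$.* Put $G_\ell=\operatorname{Off}Y_\ell$. Since $Y$ is supported on $\mathcal L$, the number $r_a=(G_\ell\mathbf 1)_a$ is the same for both lines through $a$. By (7),
$$\langle\Gamma,Y\rangle=\sum_\ell\langle B_\ell,G_\ell\rangle-\langle d,r\rangle .$$

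In case (a), put $V=\operatorname{Diag}(u_\ell)$. If $U_\ell\succeq\pm B_\ell$, then
$$0\le\langle U_\ell-B_\ell,V\pm G_\ell\rangle+\langle U_\ell+B_\ell,V\mp G_\ell\rangle=2\langle U_\ell,V\rangle\mp2\langle B_\ell,G_\ell\rangle .$$
Summing over lines gives $\sum_\ell|\langle B_\ell,G_\ell\rangle|\le2\|(B_\ell)\|_s$. For every sign vector $\chi$, polarization gives $\chi^TG_\ell\mathbf 1\le\frac12(\chi^TV\chi+\mathbf 1^TV\mathbf 1)=1$. So $|r|$ has line sums at most $1$, and $|\langle d,r\rangle|\le|d|_{\mathcal P}$.

In case (b),
$$|\langle B_\ell,G_\ell\rangle|\le2\sum_{a\in\ell}u_a\cdot\frac1n\sum_{b\in\ell}|B_\ell(a,b)|.$$
The sum over lines is at most $4\|(B_\ell)\|_e$. Also $|r|$ has line sums at most $2$. In both cases (8) finishes the proof. ∎

### Proof of Lemma 4

*(a)* Call $(e_i-e_k)(e_j-e_l)^T$ a *switch* if $k\ne i$ and $l\ne j$. Let $\theta_{ij}$ be the average of $S$ over the $(n-1)^2$ switches with the given $i,j$. Each $S^\ell$ is positive semidefinite. Since $\Pi e_j=\frac1n\sum_l(e_j-e_l)$, convexity gives $S^\ell(a,a)\le\theta_a$. It remains to show that $\langle\theta,\pi\rangle\le24R$ for all $\pi\in\mathcal P$. After relabeling, we may assume that $\pi$ is the identity.

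Suppose that switches $z_1,\dots,z_m$ use pairwise disjoint rows and pairwise disjoint columns. Then there is $\bar x\in\mathcal D$ such that all matrices $\bar x+\frac12\sum_t\pm z_t$ are permutations. Averaging $S$ over the signs gives $\sum_tS(z_t)\le4R$.

Choose a uniformly random set $F\subset[n]$ of size $m=\lfloor n/2\rfloor$, and independent uniformly random injections $k,l:F\to[n]\setminus F$. The switches $(e_i-e_{k(i)})(e_i-e_{l(i)})^T$, for $i\in F$, are disjoint in the above sense.

Each $i$ lies in $F$ with probability at least $1/3$. Given this, $k(i)=l(i)$ has probability $1/(n-m)\in[\frac1{n-1},\frac12]$. By symmetry, each possible pair $(k(i),l(i))$ has conditional probability at least $\frac1{2(n-1)^2}$. Taking expectations yields $\frac16\sum_i\theta_{ii}\le4R$. So $\|S\|_s\le24R$, and (9) gives the other bound.

*(b)* Let $\ell$ be row $i$; columns are treated in the same way. Put $V(j,l)=\frac1{n-1}\sum_kN_{(i,j),(k,l)}$. Then $N^\ell=-\Pi(V+V^T)\Pi$. Let $\nu_\ell$ be the sum of the entries of $V$. As $V$ is nonnegative with zero diagonal, each row sum of $V+V^T$ is at most $\nu_\ell$. Hence
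$$|N^\ell(j,l)|\le(V+V^T)(j,l)+2\nu_\ell/n .$$
So $\theta_a=\frac5n\sum_{\ell\ni a}\nu_\ell$ is admissible for the $e$-norm, and
$$|\theta|_{\mathcal P}=\frac{10\sum_{a,b}N_{ab}}{n(n-1)}=10\langle N,Y_0\rangle\le10R .$$

For the last claim we may assume that $u,v\in\mathcal P$. Color each line red or blue independently and uniformly. Keep the cells of $u$ whose two lines are red and the cells of $v$ whose two lines are blue. These cells extend to a permutation $x$. If $a$ is a cell of $u$, $b$ is a cell of $v$, and they share no line, then both are kept in this way with probability $1/16$. Therefore $u^TNv/16\le\mathbb E\,x^TNx\le R$. ∎

### Proof of Lemma 2

*Invariants.* Consider the run as long as at most $J$ violations have been processed. The form $M$ is flat and only increases. Its value starts at $3$. Step 1 adds at most $1$ to it in total, and so does step 3 as long as each $D$ has value at most $25$. By induction, $3\le\mu\le5$ and each $D$ has value at most $25$. Since $M\succeq M_1$ and $M\succeq D_Q/(2T)$, every test satisfies
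$$0\preceq A,B\preceq D\preceq25\,T\,M.\tag{10}$$

We have $M\succeq I/n$. By (2), $\operatorname{tr}M\le(n-1)\langle M,Y_0\rangle\le5n$. Summing over the processed violations,
$$\pm H\preceq bM_1+\omega\sum D\preceq(b+25\omega J)M .$$
This gives (5).

*Number of steps.* Suppose that $(A,B)$ is violated, and put $h=1+\langle A+B,Y\rangle$. By (4), $\langle A-B,Y\rangle\ge\delta h/2$.

Write $\hat A=M^{-1/2}AM^{-1/2}$, define $\hat B$ likewise, and let $\Delta=\omega(\hat A-\hat B)$. By (10), $\|\Delta\|\le1$ and $\Delta^2\preceq50T\omega^2(\hat A+\hat B)$. We use the Golden–Thompson inequality $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ and the bound $e^{-\Delta}\preceq I-\Delta+\Delta^2$. They show that updating $H$ multiplies $\Phi$ by at most
$$1-\omega\delta h/2+50T\omega^2h\le1-\omega\delta/4 .$$

When $M$ increases with $H$ fixed, the Courant–Fischer theorem shows that the ordered eigenvalues of $\hat H$ satisfy $\lambda_j'\ge\min(\lambda_j,0)$. So $\Phi$ increases by at most $\dim\mathcal L\le n^2$. Whenever step 2 does not return, $\Phi\ge e^{b/4}/2$, which means $n^2\le\omega\delta\Phi/8$.

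Consequently each violation multiplies $\Phi$ by at most $1-\omega\delta/8$. Each new round after the first multiplies it by at most $1+\omega\delta/8$, and $(1+\omega\delta/8)^T\le2$. At the first sampling step, $\Phi\le n^2e^b$. After $J$ violations we would have $\Phi\le2n^2$, and step 2 would return. So there are at most $J$ violations, and the invariants hold throughout the run.

*A returned form.* On return, $\Phi\le2e^{b/4}\le e^{b/2}$. Hence $H+\frac b2M\succeq0$. By construction,
$$H+\tfrac b2M=\lambda(S-\tau\sigma)-b(3-\mu/2)\sigma+\Gamma$$
with $\lambda\ge0$ and $\Gamma$ null. Since $\mu\le5$, evaluation at a permutation shows that $\lambda>0$. Dividing by $\lambda$ gives a certificate at a level above $\tau$.

*Samples that reach step 4.* For such a sample, every test satisfies $\langle A,\hat Y\rangle\le\langle B,\hat Y\rangle+3\delta(1+\langle B,\hat Y\rangle)$. Since $\sigma\preceq M$ and $\langle M,\hat Y\rangle=1$, the first three kinds of test give
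$$\tfrac1{10}\le\langle\sigma,\hat Y\rangle\le1,\qquad\langle S-\tau\sigma,\hat Y\rangle\le6\delta,\qquad\operatorname{tr}\hat Y_\ell\le2.\tag{11}$$
The definition of $\alpha$ gives $\langle B^\pm,\hat Y\rangle\le2$. The remaining tests then give $\langle A^\pm,\hat Y\rangle\le3$ and $|\langle A^\pm-B^\pm,\hat Y\rangle|\le6\delta$.

Let $\Psi=\sum_{\ell,\pm}\operatorname{tr}Q_\ell^\pm$, which is initially $4n^2$. By (11), the increment $\Delta_\ell^\pm$ in step 4 has norm at most $1$ and satisfies
$$(\Delta_\ell^\pm)^2\preceq8\delta^2\big(\hat Y_\ell+\operatorname{Diag}(\operatorname{diag}\hat Y_\ell)\big)+2\cdot10^4\delta^4\operatorname{Diag}(\pi_\ell).$$
Recall that $\sum_{\ell,\pm}\langle Q_\ell^\pm,\operatorname{Diag}(\pi_\ell)\rangle=\rho$. By Golden–Thompson, step 4 increases $\Psi$ by at most
$$\rho\,\big(12\delta^2-100\delta^2+80\delta^2+2\cdot10^4\delta^4\big)\le0 .$$

*Failure.* If all rounds finish, then $\Psi\le4n^2$, so $X_\ell^\pm\preceq\log(4n^2)I_n\preceq(\delta^2T/n)I_n$. Let $\bar Y$ and $\bar\pi$ be the averages of the $T$ samples and permutations used in step 4. Then
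$$\pm\operatorname{Off}\bar Y_\ell\preceq101\delta\operatorname{Diag}(u_\ell),\qquad u=\frac{100\bar\pi+x_0}{101}\in\mathcal D .$$

By Lemma 1 there is a certificate $S^*=S+\Gamma-\beta(S)\sigma$. Both $S$ and $S^*$ are positive semidefinite and at most $1$ on $\mathcal P$. Since $\sigma^\ell=0$, Lemma 4(a) gives $\|\Gamma\|_s\le48$. Lemma 3(a) then gives $|\langle\Gamma,\bar Y\rangle|\le C\delta$. Averaging (11), we obtain
$$0\le\langle S^*,\bar Y\rangle\le(\tau-\beta(S))\langle\sigma,\bar Y\rangle+C\delta .$$
As $\langle\sigma,\bar Y\rangle\ge1/10$, it follows that $\beta(S)\le\tau+C\delta$. ∎

### Proof of Lemma 5

The first inequality is immediate from Lemma 1. For the second, let $S_\pm,N_\pm$ be the decompositions of Lemma 1 for $\pm E$. Put $S=S_++S_-$, $N=N_++N_-$ and $R=w_{\rm sdp}(E)$. Then
$$\Gamma=S+N-R\sigma$$
is null. Both $S$ and $N$ are nonnegative on $\mathcal P$, so both are at most $R$ there. Lemma 4 gives $\|\Gamma\|_e\le82R$.

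Let $Y$ be feasible in (3), and put $x=\operatorname{diag}Y\in\mathcal D$ and $u=(x+x_0)/2$. Define
$$\gamma_{ab}=\frac{Y_{ab}}{\sqrt{x_ax_b}},\qquad K_{ab}=\min(x_a,x_b)\,\gamma_{ab}^2,$$
with $\gamma_{ab}=0$ when $x_ax_b=0$. The kernel $\min(x_a,x_b)$ is positive semidefinite, so $K\succeq0$ by the Schur product theorem. Also $K$ vanishes on pairs of distinct cells in a common line.

The matrix $\gamma$ is a Gram matrix of unit or zero vectors that are orthogonal within each line. Bessel's inequality therefore gives
$$\sum_{b\in\ell}K_{ab}\le x_a\qquad\text{for every cell }a\text{ and every line }\ell.\tag{12}$$

Let $O$ be the sum of the three operators that average over rows, over columns and over all cells. Entrywise, $|I_{n^2}-P|\le O$. By (12), $(KO)_{ab}\le3x_a/n$, and hence $(OKO)_{ab}\le9/n^2$. It follows that
$$|(PKP-K)_{ab}|\le\frac{3(x_a+x_b)}n+\frac9{n^2}\le\frac{9(u_a+u_b)}n.\tag{13}$$

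The matrix $PKP$ is positive semidefinite and supported on $\mathcal L$, and $\langle\sigma,PKP\rangle=0$. By (13), Lemma 3(b) applies to $PKP/9$. Thus
$$\langle N,PKP\rangle=\langle\Gamma,PKP\rangle-\langle S,PKP\rangle\le CR .$$
Using (13) again, together with Lemma 4(b),
$$\langle N,K\rangle\le\langle N,PKP\rangle+18\,u^TNx_0\le CR .$$

By the inequality of arithmetic and geometric means,
$$|Y_{ab}|=\sqrt{K_{ab}\max(x_a,x_b)}\le\frac{\sqrt n}2\Big(K_{ab}+\frac{x_a+x_b}n\Big).$$
Since $0\le N_+\le N$ entrywise, we conclude that
$$\langle E,Y\rangle-\operatorname{sdp}(E)=\langle S_++N_+,Y\rangle\ge-\frac{\sqrt n}2\big(\langle N,K\rangle+2x^TNx_0\big)\ge-C\sqrt n\,R .$$
Minimizing over $Y$ proves the lemma. ∎
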